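\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Collapse Criterion for Separated Clusters\\ in the Density-Induced Consensus Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sufficient condition for a separated cluster of the first-order density-induced consensus protocol to collapse to its center of mass. The condition compares a convex Lyapunov function with a number of common neighbors. It does not restrict the number of agents, and its constant is optimal. As a consequence, a separated $r$-densely packed cluster of $n>m$ agents collapses whenever $r/\delta\le\frac45\frac{m+1}{n}$, where $\delta$ is the interaction range and $m$ the density threshold. Minakowski and Peszek required $r/\delta$ to be at most about $\frac{m}{6n}$. We show that the order $m/n$ is optimal and that $4/5$ cannot be replaced by any number larger than $1$. The packing condition, and the general criterion with strict inequality, also apply to the Euler scheme used for data clustering.
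\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks when a group of agents, separated from the rest of the ensemble, is certain to merge into one point under density-induced consensus dynamics. We strengthen the main theorem of Minakowski and Peszek \cite{MP}, which supplies the stopping rule of their clustering algorithm. The contributions are:
\begin{itemize}
\item A collapse criterion with an optimal constant and no restriction on the number of agents.
\item An admissible packing radius more than four times larger than in \cite{MP}, with the exact exponential rate of convergence.
\item Examples showing that this radius has the optimal order, and that its constant is within a factor $5/4$ of the best universal one.
\item A stopping test that is valid for the time-discrete algorithm itself.
\end{itemize}

The density-induced consensus protocol (DI protocol) moves $N$ points $x_i(t)\in\R^d$ by
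\begin{equation}\label{DI}
\dot x_i=\kappa\sum_{k\in\cN_i}(x_k-x_i).
\end{equation}
Its parameters are $\kappa,\delta>0$ and an integer $m\ge1$. Call $i$ a \emph{core} agent if the open ball $B(x_i,\delta)$ contains more than $m$ agents, $i$ included. The neighbor sets are
\begin{equation}\label{nor}
\cN_i=\{k: |x_k-x_i|<\delta\}\ \text{ if $i$ is a core agent},\qquad \cN_i=\emptyset\ \text{ otherwise}.
\end{equation}

A cluster can fall apart because two neighbors are pulled in opposite directions by agents that only one of them sees. We bound this pull by a single quantity, the \emph{excess} of the cluster, which cannot grow while the interactions are symmetric. Common neighbors pull the pair together. If there are enough of them to offset the initial excess, the pair stays linked, and this in turn keeps the interactions symmetric.

Section \ref{sec:prev} reviews earlier work. The results are stated in Section \ref{sec:dyn} and turned into a stopping test in Section \ref{sec:alg}. Section \ref{sec:math} contains the proofs, and Section \ref{sec:conc} records what remains open.

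\medskip
\noindent{\bf Notation.} We write $\vx=(x_i)_i$ and $s_+=\max\{s,0\}$. For an undirected graph $G$, the set $G[i]$ consists of $i$ and its neighbors, and $G[S]=\bigcup_{i\in S}G[i]$.

\section{Previous research}\label{sec:prev}

\subsection{Consensus dynamics}

When all agents are core agents, \eqref{DI} is the symmetric continuous-time variant of the Hegselmann--Krause model \cite{HK} studied by Blondel, Hendrickx and Tsitsiklis \cite{BHT}. Its generalized solutions are analysed in \cite{CF,PR}. For that model, Yang, Dimarogonas and Hu \cite{YDH} obtain consensus from a connected configuration in which every linked pair has about half of all agents as common neighbors. The idea that common neighbors protect a link is taken from their work. In our criterion the common neighbors may be an arbitrarily small fraction of the cluster.

It is well known that convex functionals decrease under symmetric averaging, see Hendrickx and Olshevsky \cite{HO}. G\'omez-Serrano, Graham and Le Boudec \cite{GGL} use this to derive consensus conditions for a mean-field model with pairwise updates. Our addition is a particular convex functional that controls the stretching of every link.

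\subsection{Density based clustering}

The DI protocol and densely packed clusters were introduced, for a second-order system, by Minakowski, Mucha and Peszek \cite{MMP}. The first-order system \eqref{DI} was proposed in \cite{MP} as a dynamic companion to DBSCAN \cite{DBSCAN}. The closest result to ours is \cite[Theorem 1]{MP}. In the terminology of Section \ref{sec:dyn}, it says that a separated $r$-densely packed cluster of $n$ agents, with $r\le\delta$, stays $\delta$-densely packed and converges to its center of mass if
\begin{equation}\label{old}
\frac r\delta\,\mathcal Z^{r/\delta}\le\frac{m}{6n}\,\mathcal Z,\qquad \mathcal Z=e^{2m/(3n^3)}.
\end{equation}
The decay exponent obtained there is $4\kappa m/(3n^2)$. Like \cite{MP}, we count disjoint neighborhoods along a shortest path, as in Erd\H os, Pach, Pollack and Tuza \cite{EPPT}. Graphs in which every edge lies in many triangles, and the deletion procedure that finds them, are known in network analysis under the name of trusses \cite{Cohen,BFH}.

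\section{Collapse of clusters under the DI protocol}\label{sec:dyn}

The right-hand side of \eqref{DI} is discontinuous, so we first fix the notion of solution. A \emph{classical solution} is a continuous curve for which $[t_0,\infty)$ is a locally finite union of intervals $[t_l,t_{l+1})$, on each of which the sets \eqref{nor} are constant and \eqref{DI} holds. A family $(\cN_i)_i$ is \emph{admissible} at $\vx$ if \eqref{nor} produces it at configurations arbitrarily close to $\vx$, possibly at $\vx$ itself. A \emph{generalized} (Krasovskii) \emph{solution} is a locally absolutely continuous curve whose velocity is, at almost every time, a convex combination of the right-hand sides of \eqref{DI} given by admissible families. Classical solutions are generalized solutions. Generalized solutions exist globally for all initial data, because this differential inclusion is upper semicontinuous, has nonempty compact convex values and grows at most linearly \cite{Fil}.

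We also consider the \emph{Euler scheme} of \cite{MP},
\begin{equation}\label{euler}
x_i^{l+1}=x_i^l+\tau_l\sum_{k\in\cN_i(l)}(x_k^l-x_i^l),\qquad \frac1{\tau_l}=\max\Big\{m,\max_i\#\cN_i(l)\Big\}.
\end{equation}

A \emph{cluster} is a nonempty set $\A$ of agents. We write $n=\#\A$ and $x_\A=\frac1n\sum_{i\in\A}x_i$. A cluster is \emph{separated} if it belongs to a partition $\A_1,\A_2,\dots$ of the ensemble with
\begin{equation}\label{sep}
\dist\big(\conv\{x_i:i\in\A_k\},\conv\{x_i:i\in\A_l\}\big)\ge\delta\qquad\text{for all }k\ne l.
\end{equation}
This is the convex hull hypothesis of \cite{MP}. For generalized solutions we always require strict inequality in \eqref{sep}, since such solutions may activate a link of length exactly $\delta$.

\begin{defi}[\cite{MMP,MP}]
A cluster $\A$ is $r$-densely packed if $\bigcup_{i\in\A}B(x_i,r/2)$ is connected and every ball $B(x_i,r)$, $i\in\A$, holds at least $m+1$ agents.
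\end{defi}

Our criterion compares the following two quantities.

\begin{defi}\label{def:overlap}
The \emph{excess} of a cluster $\A$ is
\[
\Phi=\max_{j\in\A}\sum_{k\in\A}\big(|x_j-x_k|-\delta\big)_+ .
\]
The cluster has \emph{overlap} $h>0$ if there is a connected graph $H$ with vertex set $\A$, called a \emph{skeleton}, such that
\begin{enumerate}
\item $\#H[i]>m$ for every $i\in\A$,
\item $|x_i-x_j|<\delta$ and $\#(H[i]\cap H[j])\ge h$ for every edge $ij$ of $H$.
\end{enumerate}
\end{defi}

A cluster with a skeleton is $\delta$-densely packed, and $h\le\#H[i]\le n$ for all $i$.

\begin{theo}\label{theo1}
Suppose that at time $t_0$ the cluster $\A$ is separated, has overlap $h$, and
\begin{equation}\label{crit}
\Phi\le h\delta .
\end{equation}
Then along every classical or generalized solution $\A$ remains separated and $\delta$-densely packed, and $x_\A$ is constant. Moreover, there is a time $T\in[t_0,\,t_0+\frac{64n}{\kappa h}]$ such that
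\begin{equation}\label{rate}
x_i(t)-x_\A=e^{-\kappa n(t-T)}\big(x_i(T)-x_\A\big)\qquad\text{for all }i\in\A,\ t\ge T.
\end{equation}
If \eqref{crit} is strict, then also under the scheme \eqref{euler} the cluster remains separated and $\delta$-densely packed, and converges geometrically to $x_\A$.
\end{theo}

The next theorem translates the criterion into the language of dense packing.

\begin{theo}\label{theo2}
Let $\A$ be separated and $r$-densely packed with $r\le\delta$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $r\le\delta/2$ and $\Phi<\frac{m+1}{3}\lfloor\delta/r\rfloor\,\delta$;
\item[(b)] $\displaystyle\frac r\delta\le\frac45\cdot\frac{m+1}{n}$;
\item[(c)] $r\le\delta/2$ and $n\le2(m+1)$.
\end{enumerate}
Then $\A$ has an overlap $h$ with $\Phi<h\delta$, so all conclusions of Theorem \ref{theo1} hold. In case (b) one can take $h\ge n/4$, and thus $T\le t_0+256/\kappa$.
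\end{theo}

For the converse results we take $\A$ to be the whole ensemble. We say that a configuration \emph{splits} if every generalized solution starting from it consists, from some time on, of two groups at distance greater than $\delta$.

\begin{theo}\label{theo3}
Let $d,m\ge1$.
\begin{enumerate}
\item[(i)] For all integers $h>m$, $n>2h$ and every $\varepsilon\in(0,1)$, some configuration of $n$ agents with overlap $h$ and $\Phi=(h+\varepsilon)\delta$ splits.
\item[(ii)] If $n\ge\max\{2(m+1),24\}$ and $r>\delta/2$, then some $r$-densely packed configuration of $n$ agents splits.
\item[(iii)] The conclusion of (ii) also holds if $n\ge8(m+2)$ and $r/\delta\ge10(m+2)/n$.
\end{enumerate}
\end{theo}

\begin{remark}
By (i), the right-hand side of \eqref{crit} cannot be increased for any integer $h>m$. To summarize the other statements, let $n>m$ and let $\rho(n,m)$ be the supremum of the ratios $r/\delta\le1$ for which all generalized solutions starting from $r$-densely packed ensembles of $n$ agents in $\R^d$ collapse to the center of mass. In every dimension,
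\[
\frac45\cdot\frac{m+1}{n}\le\rho(n,m)\le10\cdot\frac{m+2}{n},\qquad\text{and}\qquad\rho(2m+2,m)=\frac12\quad\text{for }m\ge11 .
\]
The equality shows that (b) fails with any constant larger than $1$ in place of $4/5$.
\end{remark}

\begin{remark}
Condition \eqref{old} is a special case of (b). Indeed, $n>m$ gives $\mathcal Z\le e^{1/12}$, so \eqref{old} forces $r/\delta<m/(5n)$. By \eqref{diam} below the cluster then has diameter less than $3\delta/5$, so all its agents interact from the start and $\Phi=0$.

Condition (b) goes beyond this situation. Take equally spaced sites on a line, with spacing just below $r$, and occupy them by $1,m,1$ agents, repeating this pattern $k$ times. With equality in (b) and $k,m$ large, the diameter approaches $12\delta/5$, and no agent sees the whole cluster. In (a) and \eqref{crit} the size $n$ is absent altogether, and pairs within distance $\delta$ contribute nothing to $\Phi$.
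\end{remark}

\begin{remark}
If $h>n/2$, any two sets $H[i]$ intersect. All distances are then less than $2\delta$, and $\Phi\le(n-h)\delta<h\delta$. Thus \eqref{crit} is automatic when more than half of the agents are common neighbors, which is essentially the regime of \cite{YDH}.
\end{remark}

\section{Stopping criterion for the algorithm}\label{sec:alg}

The strict form of \eqref{crit} can be tested without searching through skeletons. For a separated cluster $\A$ of the current iterate of \eqref{euler}:
\begin{enumerate}
\item Compute $\Phi$, and let $H$ join all pairs of agents of $\A$ at distance less than $\delta$.
\item While some edge $ij$ has $\#(H[i]\cap H[j])\le\Phi/\delta$, delete it.
\item Accept if the remaining graph is connected and $\#H[i]>m$ for all $i\in\A$.
\end{enumerate}
An accepted graph is a skeleton with overlap $\lfloor\Phi/\delta\rfloor+1$. Conversely, by induction on the deletions, no edge of a skeleton with overlap greater than $\Phi/\delta$ is ever removed. Hence the test accepts exactly when the strict form of \eqref{crit} holds for some overlap $h$. By Theorem \ref{theo1}, the iterates of an accepted cluster converge to $x_\A$, so they need not be computed.

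\section{Mathematical proofs}\label{sec:math}

By rescaling we assume $\delta=\kappa=1$ and $t_0=0$. Every admissible family has three properties, all immediate from \eqref{nor}:
\begin{itemize}
\item if $k\in\cN_i$, then $|x_k-x_i|\le1$;
\item if $i$ is a core agent, then $\cN_i$ contains all agents in $B(x_i,1)$;
\item if $i$ and $k$ are core agents, then $k\in\cN_i$ if and only if $i\in\cN_k$.
\end{itemize}

\subsection{The collapse criterion}

The following lemma on one averaging step is the heart of the argument.

\begin{lem}\label{step}
Let $G$ be an undirected graph on $\A$, let $0<\tau\le1/\max_i\#G[i]$, and put
\[
y_i=x_i+\tau\sum_{k\in G[i]}(x_k-x_i).
\]
Then $\Phi(\vy)\le\Phi(\vx)$. Moreover, for $i,j\in\A$, $c=\#(G[i]\cap G[j])$ and $D=\max\{\#G[i],\#G[j]\}$,
\begin{equation}\label{link}
1-|y_j-y_i|\ge(1-\tau D)\big(1-|x_j-x_i|\big)+\tau\big(c-\Phi(\vx)\big).
\end{equation}
\end{lem}

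\begin{proof}
We have $\vy=(I-\tau L_G)\vx$, where $L_G$ is the graph Laplacian. The matrix $I-\tau L_G$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. Since $\Phi$ is convex and invariant under permutations of the agents, $\Phi(\vy)\le\Phi(\vx)$.

Let $A=G[i]\setminus G[j]$ and $B=G[j]\setminus G[i]$. By symmetry assume $a:=\#A\ge\#B$, so that $D=a+c$. Choose a unit vector $e$ with $e\cdot(y_j-y_i)=|y_j-y_i|$. Put $s_k=e\cdot x_k$ and $g=s_j-s_i$, and let $p\in\A$ maximize $s_p$. Then
\[
|y_j-y_i|=g+\tau\Big(-cg+\sum_{k\in B}(s_k-s_j)+\sum_{k\in A}(s_i-s_k)\Big).
\]
The sum over $B$ is at most $a(s_p-s_j)$. Hence the two sums together are at most
\[
\sum_{k\in A}(s_p-s_k-g)\le\sum_{k\in A}|x_p-x_k|-ag\le a+\Phi(\vx)-ag .
\]
Therefore $|y_j-y_i|\le(1-\tau D)g+\tau(D-c+\Phi(\vx))$. Since $g\le|x_j-x_i|$ and $\tau D\le1$, this gives \eqref{link}.
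\end{proof}

We also need the standard shrinking of convex hulls, cf.\ \cite[Proposition 1]{MP}, for our three types of evolution.

\begin{prop}\label{hull}
Suppose that a partition satisfies \eqref{sep} initially, strictly so in the case of generalized solutions. Then its clusters never interact, and the convex hull of each cluster is nonincreasing in time.
\end{prop}

\begin{proof}
Consider a time interval on which different clusters do not interact, and fix a vector $e$. At almost every time, the derivative of $\max_{i\in\A_k}e\cdot x_i$ equals $e\cdot\dot x_i$ for a maximizing $i$, and this is nonpositive by \eqref{DI}. So the hulls shrink, and \eqref{sep}, or its strict form, still holds at the right endpoint. The interval can then be prolonged: for classical solutions because the neighbor sets are constant just after that time, and for generalized solutions by continuity. The same reasoning applies at the initial time, so the maximal such interval is $[0,\infty)$.

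In \eqref{euler} each new position is a convex combination of old positions from the same cluster, and induction applies.
\end{proof}

The bound on $T$ will come from the next estimate.

\begin{lem}\label{diss}
If $\A$ has overlap $h$ and contains two agents at distance at least $1$, then
\[
E:=\sum_{\{i,k\}\subset\A,\ |x_i-x_k|<1}|x_i-x_k|^2\ge\frac h{32}.
\]
\end{lem}

\begin{proof}
Suppose first that an edge $ij$ of the skeleton $H$ has length $g\ge1/4$, and let $c=\#(H[i]\cap H[j])$. Each of the $c-2$ other common neighbors $k$ satisfies $|x_i-x_k|^2+|x_j-x_k|^2\ge g^2/2$. Hence $E\ge cg^2/2\ge h/32$.

Otherwise all edges of $H$ are shorter than $1/4$. Follow a path in $H$ from an agent $i$ to an agent at distance at least $1$ from it. Some vertex $v$ on this path has $1/2\le|x_v-x_i|<3/4$. All $k\in H[v]$ then satisfy $1/4<|x_k-x_i|<1$, so $E\ge h/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
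By Proposition \ref{hull}, $\A$ remains separated and does not interact with other agents. Fix a skeleton $H$ of the initial configuration, and let $t_1\in(0,\infty]$ be the first time at which one of its edges has length $1$.

On $[0,t_1)$ all agents of $\A$ are core agents. Thus each admissible family has the form $\cN_i=G[i]$, $i\in\A$, for an undirected graph $G\supset H$. For almost every $t<t_1$ and all $0<\tau\le1/n$, the vector $\vx+\tau\dot\vx$, restricted to $\A$, is therefore a convex combination of vectors $\vy$ as in Lemma \ref{step}. Since $\Phi$ is convex and Lipschitz, $\Phi(\vx(t+\tau))\le\Phi(\vx(t))+o(\tau)$. So $\Phi$ is nonincreasing, and $\Phi\le h$ on $[0,t_1)$.

Let $ij$ be an edge of $H$ and $w=1-|x_j-x_i|>0$. In \eqref{link} we have $c\ge h\ge\Phi$, whence $1-|y_j-y_i|\ge(1-\tau n)w$. This inequality is preserved by convex combinations, so $\dot w\ge-nw$ almost everywhere. Thus $w(t)\ge e^{-nt}w(0)$ on $[0,t_1)$, which forces $t_1=\infty$. Consequently $H$ is a skeleton at all times, $\A$ stays $1$-densely packed, and $x_\A$ is constant by the symmetry of the interactions.

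Put $V=\sum_{i\in\A}|x_i-x_\A|^2$. For each $j\in\A$,
\[
|x_j-x_\A|\le\frac1n\sum_{k\in\A}|x_j-x_k|\le\frac{n-1+\Phi}{n}<2,
\]
so $V(0)<4n$. Every graph $G$ above contains all pairs at distance less than $1$, hence $\dot V\le-2E$. By Lemma \ref{diss}, $\dot V\le-h/16$ as long as the diameter of $\A$ is at least $1$. So the diameter is less than $1$ at some time $T\le64n/h$, and it stays so by Proposition \ref{hull}. From then on $\dot x_i=n(x_\A-x_i)$, which is \eqref{rate}.

Finally, consider \eqref{euler} with $\Phi<h$. If $H$ is a skeleton at step $l$, then this step has the form treated in Lemma \ref{step}, with $G\supset H$. So $\Phi$ does not increase, and the right-hand side of \eqref{link} is positive on all edges of $H$. By induction $H$ is always a skeleton. If $G$ has maximal degree $\Delta$, then $\tau_l\le1/(\Delta+1)$. As $G$ is connected, the eigenvalues of $L_G$ on mean-zero vectors lie in $(0,2\Delta]$. Thus $I-\tau_lL_G$ preserves the mean and is a strict contraction on mean-zero vectors. Only finitely many such matrices occur, so the convergence to $x_\A$ is geometric.
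\end{proof}

\subsection{Densely packed clusters}

Let $\A$ be separated and $r$-densely packed with $r\le1$. Put
\[
M=m+1,\qquad \nu=n/M,\qquad Q=\lfloor\nu\rfloor,\qquad U=1/r,\qquad K=\lfloor U\rfloor .
\]
Let $\Gamma$ be the graph on $\A$ joining agents at distance less than $r$. It is connected. By \eqref{sep} the balls $B(x_i,r)$, $i\in\A$, contain only agents of $\A$, so $\#\Gamma[i]\ge M$.

In this subsection $\dist$ and $\diam$ refer to the graph metric of $\Gamma$. For $i\ne j$ we have $|x_i-x_j|<r\dist(i,j)$. If $v_0,v_1,\dots$ is a shortest path, the sets $\Gamma[v_0],\Gamma[v_3],\Gamma[v_6],\dots$ are disjoint. In particular, as in \cite{EPPT},
\begin{equation}\label{diam}
\diam\Gamma\le3Q-1 .
\end{equation}
For integers $k\ge1$ define
\[
\eta(3k-1)=\eta(3k)=k,\qquad\eta(3k+1)=k+\tfrac12 ,
\]
so that $\eta(K)\ge K/3$ for $K\ge2$. We bound the overlap from below and then the excess from above.

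\begin{lem}\label{over}
If $K\ge2$ and $\diam\Gamma>K$, then $\A$ has overlap $\eta(K)M$.
\end{lem}

\begin{proof}
It suffices to put each edge $uv$ of $\Gamma$ in a set $W$ with $\diam W\le K$ and $\#W\ge\eta(K)M$. Indeed, Euclidean distances within $W$ are less than $1$, so the union of the complete graphs on these sets is a skeleton containing $\Gamma$.

Starting from $S_1=\{v\}$, we construct increasing connected sets $S_l$ with $\#S_l=3l-2$ and $\#\Gamma[S_l]\ge lM$. Suppose that $S_l$ is given and $3l+1\le K$. If all vertices were within distance $2$ of $S_l$, we would have $\diam\Gamma\le(3l-3)+4\le K$. So some vertex $z$ is at distance exactly $3$ from $S_l$. Form $S_{l+1}$ by adding a shortest path from $S_l$ to $z$. Since $\Gamma[z]$ is disjoint from $\Gamma[S_l]$, the new set has the required properties.

If $K\in\{3k-1,3k\}$, take $W=\Gamma[S_k]$, which has diameter at most $3k-1$.

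Let $K=3k+1$. If $\diam S_{k+1}\le3k-1$, take $W=\Gamma[S_{k+1}]$. Otherwise the $3k+1$ vertices of $S_{k+1}$ form a shortest path $v_0,\dots,v_{3k}$. For any shortest path of this length, the sets
\[
W_0=\Gamma[\{v_0,\dots,v_{3k-1}\}],\qquad W_1=\Gamma[\{v_1,\dots,v_{3k}\}]
\]
contain the path and have diameter at most $K$. Their union contains the $k+1$ disjoint sets $\Gamma[v_0],\Gamma[v_3],\dots,\Gamma[v_{3k}]$. Their intersection contains the $k$ disjoint sets $\Gamma[v_1],\Gamma[v_4],\dots,\Gamma[v_{3k-2}]$. So the larger of the two has at least $(k+\frac12)M$ elements.

It remains to include $u$. If $v$ is an interior vertex of the path, both sets already contain $u$. Otherwise we may assume $v=v_0$. If $\dist(u,v_{3k})\le3k$, then $u$ is within distance $3k$ of every $v_l$, and adding it to either set keeps the diameter at most $K$. If not, then $u,v_0,\dots,v_{3k-1}$ is a shortest path, and we use that path instead.
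\end{proof}

\begin{lem}\label{exc}
If $K\ge2$, $\diam\Gamma>K$ and $\nu=\frac45U$, then $\Phi<\eta(K)M$.
\end{lem}

\begin{proof}
By \eqref{diam}, $U<3Q-1$. Fix $j\in\A$ and a real $u\ge U$. If some vertex is farther than $u$ from $j$, take a shortest path $j=v_0,v_1,\dots$ to it. The $\lfloor(u+2)/3\rfloor$ disjoint sets $\Gamma[v_{3l}]$ with $3l+1\le u$ lie within distance $u$ of $j$. Hence, for $U\le u<3Q-1$,
\[
\#\{k:\dist(j,k)>u\}\le M\big(\nu-\lfloor(u+2)/3\rfloor\big).
\]
This also holds if the left-hand side is zero, as the right-hand side is nonnegative in this range. Integrating in $u$ and using \eqref{diam},
\[
\sum_{k\in\A}\big(r\dist(j,k)-1\big)_+\le\frac{MJ}{U},\qquad J:=\int_U^{3Q-1}\Big(\nu-\Big\lfloor\frac{u+2}3\Big\rfloor\Big)\,du .
\]
Since $|x_j-x_k|<r\dist(j,k)$ for $k\ne j$, either $\Phi=0$ or $\Phi<MJ/U$. It remains to show that $J\le U\eta(K)$.

Write $U=3i+1+s$ with an integer $i\ge0$ and $0\le s<3$. Put $f=\nu-Q$ and $y=\nu-i-1$. Then $i\le Q-1$ and
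\[
J=3\sum_{l=i+1}^{Q-1}(\nu-l)+f-sy=\tfrac32y(y+1)-sy-\tfrac12f(3f+1).
\]
Substituting $3y=\frac75U+s-2$ gives
\[
6J=\tfrac{49}{25}U^2-\tfrac75U-(s-1)(s-2)-3f(3f+1).
\]
If $s<1$, then $\eta(K)=i+\frac12$, and $6U\eta(K)=U(2U+1-2s)\ge2U^2-U\ge6J$.

If $s\ge1$, then $\eta(K)=i+1$ and $6U\eta(K)=2U(U+2-s)$. Therefore
\[
6\big(U\eta(K)-J\big)=\tfrac1{25}(U-5)(U-10)+(3-s)(2U-s)+3f(3f+1).
\]
The last two terms are nonnegative. The first is at least $-1/4$ and, as $s\ge1$, it is negative only for $U\in(5,7)\cup[8,10)$. In these ranges it is compensated:
\begin{itemize}
\item for $5<U\le6.5$ the second term is $(7-U)(U+4)>4$;
\item for $6.5<U<7$ we have $f=\frac45U-5>\frac15$, so the third term exceeds $\frac35$;
\item for $8\le U<10$ the second term is $(10-U)(U+7)>\frac1{25}(10-U)(U-5)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
Dense packing is preserved when $r$ increases, and $n\ge M$. So we may assume $r=\frac45M/n$ in case (b) and $r=\frac12$ in case (c). If $\diam\Gamma\le K$, all Euclidean distances in $\A$ are less than $1$. Then $\Phi=0$ and the complete graph gives overlap $n$. From now on let $\diam\Gamma>K$.

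Case (a) follows from Lemma \ref{over} and $\eta(K)\ge K/3$.

In case (b) with $K\ge2$, Lemmas \ref{over} and \ref{exc} give overlap $h=\eta(K)M>\Phi$, and
\[
\frac hn=\frac{5\eta(K)}{4U}\ge\frac{5K}{12(K+1)}>\frac14 .
\]
In case (b) with $K=1$ we have $\frac12<r\le\frac45$ and $M>\frac58n$. Any two sets $\Gamma[i]$ share at least $2M-n>n/4$ agents. So $\Gamma$ is a skeleton with overlap $n/4$, and $\diam\Gamma\le2$. Consequently $\Phi\le(n-M)(2r-1)\le\frac38\cdot\frac35\,n<n/4$.

In case (c), Lemma \ref{over} gives overlap $M$. Fix $j\in\A$. If some $z$ has $\dist(j,z)=3$, then the disjoint sets $\Gamma[j]$ and $\Gamma[z]$ exhaust $\A$. So in any event $\dist(j,k)\le4$, and $|x_j-x_k|<2$, for all $k$. At most $M$ agents lie outside $\Gamma[j]$, whence $\Phi<M$.
\end{proof}

\subsection{Configurations that split}

All our examples lie on a line. By Proposition \ref{hull} their solutions stay on that line, so we may take $d=1$. By the same proposition, a gap longer than $1$ between consecutive agents persists once it has opened.

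\begin{lem}\label{split}
Let $0<\gamma\le1$, $y=\frac{1+\gamma}2$ and $z=\frac{1-\gamma}2$. Let $p>m$ and $1\le q\le\gamma p/6$ be integers. Suppose that the ensemble consists of a right group of $p_+$ agents in $(z,y]$ and a left group of $p_-$ agents in $[-y,-z)$, where $p_\pm\in\{p,p+1\}$. Suppose also that all but $q$ agents of each group sit at its outer endpoint $\pm y$. Then the configuration splits.
\end{lem}

\begin{proof}
Call the agents starting at $\pm y$ outer, and the others inner. All agents stay in $[-y,y]$. Consider the following strict inequalities, which hold initially because $y+z=1$:
\begin{itemize}
\item[$(*)$] right agents lie above $z$, left agents lie below $-z$, and each outer agent is at distance greater than $1$ from the opposite group.
\end{itemize}
Suppose that $(*)$ holds on $[0,t_1)$ with $t_1\le2/p$. On this interval each group has diameter less than $1$, so all agents are core agents and see their whole group. Only inner agents interact across the groups. With $\bar x$ the mean of the right group, its agents satisfy
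\[
\dot x_i=p_+(\bar x-x_i)-F_i ,
\]
where $F_i=0$ for outer agents and $0\le F_i\le q$ for inner agents. Hence
\[
\bar x(t)\ge y-\frac{q\gamma}p-\frac{q^2t}p\ge y-\frac{\gamma^2}6-\frac{\gamma^2}{18}\ge y-\frac29\gamma .
\]
Put $\theta_\pm=1-e^{-p_\pm t}$. Variation of constants and $q/p_+\le\gamma/6$ give, for $t\le t_1$,
\begin{equation}\label{bounds}
x_i\ge y-\tfrac29\gamma\theta_+\ \text{ for outer right agents},\qquad x_i>z+\tfrac{11}{18}\gamma\theta_+\ \text{ for all right agents}.
\end{equation}
The mirror bounds hold on the left with $\theta_-$. Since $\theta_\mp\le2\theta_\pm$, we have $\frac{11}{18}\theta_\pm\ge\frac29\theta_\mp$, so $(*)$ holds at $t_1$ as well. By continuation, \eqref{bounds} is valid at $t=2/p$. At that time $\frac{11}{18}\theta_\pm\ge\frac{11}{18}(1-e^{-2})>\frac12$. Thus all right agents lie above $z+\gamma/2=1/2$, and all left agents lie below $-1/2$.
\end{proof}

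\begin{proof}[Proof of Theorem \ref{theo3}]
(i) Put $a=n-h\ge h+1$ and $u=(h+\varepsilon)/a<1$. For $0\le\beta<1-u$, let $\vx^\beta$ consist of agent $1$ at $0$, a set $C$ of $h-1$ agents at $1-\beta$, and a set $A$ of $a$ agents at $1+u$. Its excess is $au=h+\varepsilon$. For $\beta>0$ the complete graphs on $\{1\}\cup C$ and on $C\cup A$ together form a skeleton with overlap $h$.

In a small neighborhood $\mathcal O$ of $\vx^0$, the agents of $C\cup A$ are core agents and see each other, while agent $1$ is at distance greater than $1$ from $A$. Shrinking $\mathcal O$ if necessary, every admissible family there gives
\[
\dot x_1\le h-1,\qquad\dot x_k\ge au-1-\frac\varepsilon2=h-1+\frac\varepsilon2\quad(k\in C).
\]
All speeds are at most $n$. So for small $\beta>0$, every solution starting from $\vx^\beta$ stays in $\mathcal O$ up to time $4\beta/\varepsilon$. At that time $x_k-x_1\ge1+\beta$ for all $k\in C$. Agent $1$ is then at distance greater than $1$ from all others, and the configuration splits.

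(ii), (iii) Let $j\ge0$ be an integer with $r>1/(3j+2)$, and choose $\sigma$ with
\[
\frac1{3j+2}<\sigma<\min\Big\{r,\frac1{3j+3/2}\Big\}.
\]
Use the sites $\pm(l-\frac12)\sigma$, $l=1,\dots,3j+2$. Place $p=\lfloor n/2\rfloor$ agents on the left and $n-p$ on the right, as follows. Going outwards from the origin, repeat the occupation numbers $1,m,1$ exactly $j$ times, put one agent on the next site, and put the remaining agents on the last site. Each side has $q=j(m+2)+1$ inner agents.

The last sites are $\pm y$ with $y=(3j+\frac32)\sigma<1$. We have $\gamma:=2y-1>\frac{3j+1}{3j+2}$ and $\sigma/2>1-y=z$. Suppose that
\begin{equation}\label{need}
p-q\ge m\qquad\text{and}\qquad q\le\gamma p/6 .
\end{equation}
Then every site holds, together with its adjacent sites, more than $m$ agents. So the configuration is $r$-densely packed, and it splits by Lemma \ref{split}.

For (ii) take $j=0$. Then $q=1$, $\gamma>\frac12$ and $p\ge\max\{m+1,12\}$, so \eqref{need} holds.

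For (iii) take the largest $j\ge0$ with $n\ge4(3j+2)(m+2)$. Then
\[
n<4(3j+5)(m+2)\le10(3j+2)(m+2),
\]
so indeed $r>1/(3j+2)$. Moreover $p\ge2(3j+2)(m+2)$, which gives $\gamma p/6\ge(3j+1)(m+2)/3\ge q$ and $p-q\ge5p/6\ge m$. Thus \eqref{need} holds again.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conc}

A separated cluster of the DI protocol collapses to its center of mass once its excess is at most $\delta$ times its overlap, and the constant in this criterion is optimal. Together with the examples, the criterion shows that the critical packing radius has order $\delta m/n$ in every dimension. It also yields a stopping test for the discrete clustering algorithm.

We have not determined the best universal constant in Theorem \ref{theo2}(b), only that it lies in $[4/5,1]$. The splitting examples concern continuous time, and optimality for the Euler scheme is not addressed. It would also be interesting to treat clusters containing non-core agents, where the interactions are no longer symmetric.

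\end{document}
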